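\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vr}{\bm{r}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ww}{\bm{w}}
\newcommand{\xx}{\bm{x}}
\newcommand{\yy}{\bm{y}}
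\newcommand{\zz}{\bm{z}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kb}{\bar{\kappa}}
\newcommand{\nm}[1]{\left\|#1\right\|}
\newcommand{\jr}[1]{\left\langle #1\right\rangle}
\newcommand{\compress}{\textsc{Compress}}

\begin{document}

\title{How Much Can Compression and Random Broadcast Save Over Directed Networks? Tight Bounds for Linear-Span Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressed Push-Pull (CPP) and its broadcast version (B-CPP) reduce communication by compressing messages and by waking agents uniformly at random. We determine the largest factor that these two devices can save over the best uncompressed synchronous method on the same network. We consider linear-span methods for $n$ smooth, strongly convex functions with condition number $\kappa\ge2$, and unbiased compression with relative variance $\omega$. Each wake-up is charged $1/(1+\omega)$, and methods are compared by their asymptotic cost per digit of accuracy, in the worst case over dimensions, functions and compressors. On every strongly connected digraph of diameter $D$ this cost is $\Omega(n+\sqrt{n\kappa}+D^2\sqrt{\kappa})$. When one agent wakes per step, the bound is attained on a path of cliques by a method that uses a common step counter and shared randomness. When $s$ agents wake per step, the largest saving over networks with out-degrees at most $\Delta\ge2$ is
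\[
\Theta\Big(\min\big\{\Delta,\ n(1+\omega)/s,\ n^{1/2}\min\{n,\kappa\}^{1/4}\big\}\Big).
\]
The saving therefore peaks at $\Theta(n^{3/4})$, which exceeds the known limit $\Theta(\sqrt n)$ for compression with a server. Either device alone reaches this peak, and combining them does not raise it.
\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{e} study the amount of communication that $n$ agents need in order to solve
\begin{equation}\label{eq:problem}
\min_{\xx\in\Real^p} f(\xx)=\frac1n\sum_{i=1}^n f_i(\xx),
\end{equation}
where only agent $i$ can evaluate the gradient of $f_i$, and messages travel along the edges of a directed graph. The functions $f_i$ are smooth and strongly convex with condition number $\kappa$.

The Push-Pull/$\calA\calB$ method \cite{pu,xin} solves \eqref{eq:problem} at a linear rate, with every agent sending two full vectors per round. Song, Shi, Pu and Yan \cite{song} showed that linear convergence survives two reductions of this traffic. In their method CPP, both vectors pass through an unbiased compressor. In B-CPP, moreover, only one randomly chosen agent broadcasts at a time. In their experiments B-CPP needs fewer bits than CPP, and CPP needs fewer than Push-Pull. Their theorems do not quantify either gain. We ask how large the gain can become if the algorithms are improved as far as possible and the two communication patterns are kept.

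With a server the corresponding question is settled. He, Huang and Yuan \cite{he} proved that independent unbiased compression saves a factor of up to $\Theta(\sqrt{\min\{n,\kappa\}})$ over uncompressed accelerated gradient descent, and that ADIANA \cite{adiana} attains it. Theirs is the closest earlier work, and we adopt its way of charging messages. The same factor appears when one random agent reports at a time, because the complexity of finite sums is of order $n+\sqrt{n\kappa}$ up to logarithms \cite{lan,woodworth,katyusha}.

Less is known on networks. Scaman \emph{et al.} \cite{scaman} found the optimal number of uncompressed synchronous rounds in the worst case over graphs with a given spectral gap. Kovalev \emph{et al.} \cite{kovalev} showed that on some graphs their method can compress without a loss in its rate. The asynchronous speedup of Even, Hendrikx and Massouli\'e \cite{even} comes from heterogeneous delays. Recent lower bounds concern compressed online learning \cite{yang} and nonconvex stochastic optimization with limited link bandwidth \cite{tyurin}. To our knowledge, no earlier work determines how far apart the optimal costs of the patterns in \cite{song} can be on one and the same graph. An analogous question has been answered for rumor spreading. There the largest ratio of synchronous to asynchronous spreading time is $n^{1/3}$ up to logarithms, and a long, wide chain is nearly extremal \cite{acan,angel}. That example suggested the shape of ours.

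All our results concern linear-span methods with uniformly random wake-ups, $\kappa\ge2$, and the worst-case cost per digit of Definition~\ref{def:cost}. All implied constants are absolute. Our contributions are the following.
\begin{itemize}
\item On every strongly connected digraph of diameter $D$, the cost is $\Omega(n+\sqrt{n\kappa}+D^2\sqrt\kappa)$, whatever the compression variance $\omega$ and the number $s$ of agents awake per step (Theorem~\ref{thm:lower}). This limits every tuning and every linear-span modification of CPP and B-CPP.
\item On a path of cliques we find the order of the optimal cost for all values of $n,D,\kappa,\omega$ and $s$ (Theorem~\ref{thm:path}). For $s=1$ it matches the bound above. The method works with every unbiased compressor of variance at most $\omega$. Unlike B-CPP, it uses a common step counter and a shared seed.
\item We determine the largest saving over the best uncompressed synchronous method (Theorem~\ref{thm:saving}). For $\kappa\ge n$ and $s=1$ it is $\Theta(n^{3/4})$, and the same holds for $s=n$ and $1+\omega\ge n^{3/4}$. On networks of bounded out-degree it is $O(1)$.
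\end{itemize}

The exponent has a short explanation. A synchronous method pays $nD$ to carry a vector across a path of $D$ cliques. With random wake-ups any member of the current clique can forward the vector, so a hop costs about $D$ and a crossing costs about $D^2$. Sampling the $n$ functions costs a further $\sqrt n$ per accelerated iteration. The ratio $nD/(\sqrt n+D^2)$ is largest at $D=n^{1/4}$.

Section~\ref{sec:notation} defines the model, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} constructs and analyzes the matching method. Section~\ref{sec:saving} determines the largest saving, and Section~\ref{sec:conclusions} concludes.

\section{Notation and Assumptions}\label{sec:notation}

The agents form the set $\calN=\{1,\dots,n\}$ with $n\ge2$. They are the vertices of a strongly connected digraph $\calG$, and $i\to j$ means that $j\ne i$ hears $i$. The diameter $D$ is the largest directed distance. Norms are Euclidean or the induced operator norms, and $\ve_j$ is the $j$-th unit vector.

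\begin{assumption}\label{as:f}
Every $f_i$ is $L$-smooth and $\mu$-strongly convex with $\kappa=L/\mu\ge2$, and $\nm{\nabla f_i(\zero)}\le L$.
\end{assumption}

The last condition only fixes the scale. It implies that the minimizer $\xx^*$ satisfies $\nm{\xx^*}\le\kappa$.

\begin{assumption}\label{as:c}
For a given $\omega\ge0$ and all $\xx$,
\[
\E\,\compress(\xx)=\xx,\qquad \E\nm{\compress(\xx)-\xx}^2\le\omega\nm{\xx}^2 .
\]
Each call uses fresh, independent randomness.
\end{assumption}

This is the compressor class of \cite{song}, where $\omega$ is called $C_2$. A \emph{sparsifier} draws a set of coordinates independently of its input, containing each coordinate with probability $1/(1+\omega)$. It multiplies these coordinates by $1+\omega$ and sets the others to zero. Sparsifiers satisfy Assumption~\ref{as:c}. Examples are Rand-k and the \emph{erasure} compressor, which keeps all coordinates or none.

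\begin{definition}[Linear-span method]\label{def:method}
Fix $s\in\{1,\dots,n\}$. In each step, a uniformly random set of $s$ agents wakes up, independently of the past. Each of them chooses two vectors, compresses both, and broadcasts the results with its identity to its out-neighbors.

Agent $i$ has a linear space $\calM_i$, initially $\{\zero\}$. The space is enlarged by the compressed vectors that $i$ sends or hears. Before the first step and after each step, $i$ may also enlarge it by finitely many gradients $\nabla f_i(\xx)$, each at a point of the current $\calM_i$. The vectors that $i$ compresses, and its output $\xx_i^k$ after step $k$, belong to $\calM_i$. All choices may depend on the agent's history, on $\calG,s,\omega,L,\mu$, on the step counter, and on a shared random seed.
\end{definition}

Started at the origin, CPP is such a method with $s=n$, and B-CPP is one with $s=1$. Push-Pull has $s=n$ and $\omega=0$.

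Following \cite{he}, we charge $1/(1+\omega)$ for each awake agent. This is the expected fraction of coordinates that a sparsifier transmits. We write
\[
\theta=\frac{s}{n(1+\omega)},\qquad \kb=\min\{n,\kappa\},
\]
so that one step costs $n\theta$.

\begin{definition}[Cost per digit and saving]\label{def:cost}
For a linear-span method, let $K(\varepsilon)$ be the least $K$ such that $\max_i\E\|\xx_i^k-\xx^*\|^2\le\varepsilon$ for all $k\ge K$, all dimensions $p$, and all functions and compressors satisfying Assumptions~\ref{as:f} and~\ref{as:c}. Define
\[
T_{s,\omega}(\calG)=\inf_{\text{methods}}\ \limsup_{\varepsilon\to0}\frac{n\theta\,K(\varepsilon)}{\ln(1/\varepsilon)},
\qquad
\Gamma_{s,\omega}(\calG)=\frac{T_{n,0}(\calG)}{T_{s,\omega}(\calG)} .
\]
\end{definition}

Charging per link instead of per broadcast multiplies both expected costs by the average out-degree. It leaves the saving $\Gamma_{s,\omega}$ unchanged.

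\section{A Lower Bound for Every Directed Network}\label{sec:lower}

A \emph{layering} is a partition of $\calN$ into nonempty sets $\calN_0,\dots,\calN_d$ such that every edge leaving an agent of $\calN_\ell$ ends in a layer of index at most $\ell+1$. The distance classes from a vertex form a layering, and so does every partition into two sets. Put $n_\ell=|\calN_\ell|$. Subscripts such as $\le a$ denote the corresponding unions and sums.

The first lemma uses Nesterov's quadratic chain \cite{nesterov}, split between two groups of agents as in \cite{arjevani,scaman}. As in \cite{huang,he}, a sparsifier delays the newest coordinate.

\begin{lemma}\label{lem:layer}
Take a layering and indices $0\le a<b\le d$. Let $m=\min\{n_{\le a},n_{\ge b}\}$ and $\Lambda=\sum_{\ell=a}^{b-1}1/n_\ell$. For every $K$ and every $p\ge2K+2$ there are quadratics satisfying Assumption~\ref{as:f} such that, for every sparsifier, linear-span method and agent $i$,
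\begin{equation}\label{eq:finite}
\E\|\xx_i^K-\xx^*\|^2\ge\exp\left(-8\sqrt{\frac{n}{m\kappa}}\left(1+K\min\Big\{\frac{2\theta}{\Lambda},\frac1{b-a}\Big\}\right)\right).
\end{equation}
Consequently,
\begin{equation}\label{eq:layer}
T_{s,\omega}(\calG)\ge\frac{\sqrt{nm\kappa}}{16}\max\{\Lambda,\ 2\theta(b-a)\}.
\end{equation}
\end{lemma}

\begin{proof}
Choose sets $\calA\subset\calN_{\le a}$ and $\calB\subset\calN_{\ge b}$ of $m$ agents each. Define $\rho\in(0,1)$ by
\[
\rho+\rho^{-1}-2=\frac{2n}{m(\kappa-1)} .
\]
Since $2\cosh u-2\ge u^2$ and $\kappa\ge2$, we have $\ln(1/\rho)\le2\sqrt{n/(m\kappa)}$. With the convention $x_0=1$, put $q_j(\xx)=(x_j-x_{j+1})^2$ for $0\le j<p$ and $q_p(\xx)=(1-\rho)x_p^2$. Let
\[
f_i(\xx)=\frac\mu2\nm{\xx}^2+\frac{L-\mu}{4}\cdot
\begin{cases}
\sum_{j\text{ even}}q_j(\xx),& i\in\calA,\\
\sum_{j\text{ odd}}q_j(\xx),& i\in\calB,\\
0,&\text{otherwise.}
\end{cases}
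\]
Terms of equal parity involve disjoint coordinates, and each has Hessian between $0$ and $4\bm I$. Also $\nm{\nabla f_i(\zero)}\le L/2$, so Assumption~\ref{as:f} holds. The optimality conditions are
\[
n\mu x_j+\tfrac12m(L-\mu)(2x_j-x_{j-1}-x_{j+1})=0,\qquad 1\le j\le p,
\]
where $x_{p+1}$ stands for $\rho x_p$. Hence $x_j^*=\rho^j$.

Let $E_j=\operatorname{span}\{\ve_1,\dots,\ve_j\}$. The gradients of agents in $\calA$ preserve each $E_{2c+1}$, and those of agents in $\calB$ preserve each $E_{2c}$. All other gradients preserve every subspace.

We follow a random state $(c,\ell)$ with $a\le\ell<b$, starting from $(0,a)$. The state \emph{advances} in a step if some agent of $\calN_\ell$ is awake and one of its two sparsifier calls keeps coordinate $2c+1$. It then becomes $(c,\ell+1)$ if $\ell+1<b$, and $(c+1,a)$ otherwise. We claim that throughout the first $K$ steps
\begin{equation}\label{eq:invariant}
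\calM_i\subset E_{2c+1}\ \text{ for all } i,\qquad \calM_i\subset E_{2c}\ \text{ for } i\in\calN_{>\ell}.
\end{equation}
Local computation preserves \eqref{eq:invariant}, because $\calA\subset\calN_{\le\ell}$ and $\calB\subset\calN_{>\ell}$. For communication, note that a sparsifier never enlarges a support. If the state does not advance, then $\calN_{>\ell}$ hears only from $\calN_{\ge\ell}$, and all those messages lie in $E_{2c}$. If the state becomes $(c,\ell+1)$, then $\calN_{>\ell+1}$ hears only from $\calN_{>\ell}$, whose messages lie in $E_{2c}$. If it becomes $(c+1,a)$, all vectors lie in $E_{2c+1}\subset E_{2c+2}$. This proves the claim.

Let $c_K$ be the value of $c$ after $K$ steps. Each increment of $c$ takes $b-a$ advances, so $c_K\le K/(b-a)$. An advance from layer $\ell$ has conditional probability at most $2\theta n_\ell$. It increases the potential $c\Lambda+\sum_{j=a}^{\ell-1}1/n_j$ by $1/n_\ell$. Therefore $\E c_K\le2\theta K/\Lambda$.

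By \eqref{eq:invariant}, coordinate $2c_K+2\le p$ of every output is zero. Jensen's inequality gives
\[
\E\|\xx_i^K-\xx^*\|^2\ge\E\rho^{4c_K+4}\ge\rho^{4\E c_K+4},
\]
which implies \eqref{eq:finite}. Taking $K=K(\varepsilon)$ and letting $\varepsilon\to0$ gives \eqref{eq:layer}.
\end{proof}

Lemma~\ref{lem:layer} is strong only if both ends contain many agents, or if the layers between them are thin. The next lemma shows that a suitable pair $a,b$ always exists, with no logarithmic loss.

\begin{lemma}\label{lem:hardy}
Let $n_0=1,n_1,\dots,n_D$ be positive integers with sum $n$, where $D\ge1$, and let
\[
M=\max_{0\le a<b\le D}\sqrt{\min\{n_{\le a},n_{\ge b}\}}\ \sum_{\ell=a}^{b-1}\frac1{n_\ell}.
\]
Then $M\ge\max\{1,\ D^2/(169\sqrt n)\}$.
\end{lemma}

\begin{proof}
The choice $a=0$, $b=1$ gives $M\ge1$. For $0\le j<D$ put $m_j=\min\{n_{\le j},n_{\ge j+1}\}\in[1,n/2]$. The sets $I_t=\{j:2^t\le m_j<2^{t+1}\}$, for integers $0\le t\le\log_2(n/2)$, partition $\{0,\dots,D-1\}$. If $I_t$ is nonempty, the choice $a=\min I_t$, $b=1+\max I_t$ gives
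\[
\sum_{j\in I_t}1/n_j\le M2^{-t/2}.
\]
The numbers $n_j$ with $j\in I_t$ and $n_{\le j}<2^{t+1}$ add up to less than $2^{t+1}$. Every other $j\in I_t$ has $n_{\ge j+1}<2^{t+1}$. After the smallest such index is discarded, these $n_j$ also add up to less than $2^{t+1}$. By the Cauchy--Schwarz inequality,
\[
|I_t|\le1+\big(2^{t+2}\cdot M2^{-t/2}\big)^{1/2}=1+2\sqrt M\,2^{t/4}.
\]
We sum over $t$ and use $\log_2n\le2.2\,n^{1/4}$ and $M\ge1$:
\[
D\le\log_2n+\frac{2\sqrt M\,n^{1/4}}{2^{1/4}-1}\le13\sqrt M\,n^{1/4}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
In the model of Section~\ref{sec:notation}, every strongly connected digraph $\calG$ with $n$ agents and diameter $D$ satisfies, for all $s$ and $\omega$,
\[
T_{s,\omega}(\calG)\ge\max\Big\{\frac n{40},\ \frac{\sqrt{n\kappa}}{16},\ \frac{D^2\sqrt\kappa}{2704}\Big\}\ge\frac{n+\sqrt{n\kappa}+D^2\sqrt\kappa}{2760}.
\]
\end{theorem}

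\begin{proof}
Layer the graph by distance from a vertex that is at distance $D$ to some other vertex. Lemma~\ref{lem:layer} gives $T_{s,\omega}(\calG)\ge M\sqrt{n\kappa}/16$, and Lemma~\ref{lem:hardy} yields the second and third terms.

For the first term, suppose that $\theta>1/4$. Split the agents into two layers of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Then $m\ge n/3$, and \eqref{eq:layer} gives $T_{s,\omega}(\calG)\ge n\sqrt{2/3}/32\ge n/40$.

If $\theta\le1/4$, take a sparsifier, $f_1(\xx)=\frac\mu2\nm{\xx-\ve_1}^2$, and $f_i(\xx)=\frac\mu2\nm{\xx}^2$ for $i\ne1$. Then $\xx^*=\ve_1/n$. With probability at least $(1-2\theta)^K\ge e^{-4\theta K}$, agent $1$ does not transmit the first coordinate during the first $K$ steps. Hence $\E\|\xx_2^K-\xx^*\|^2\ge n^{-2}e^{-4\theta K}$, and $T_{s,\omega}(\calG)\ge n/4$.
\end{proof}

\begin{remark}
The proof works for every sparsifier, including the Rand-k compressor used in \cite{song}. For B-CPP it shows that any dimension-free mean-square guarantee of the form $C\varrho^k$ must have
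\[
\ln(1/\varrho)\le\frac{2760}{(1+\omega)(n+\sqrt{n\kappa}+D^2\sqrt\kappa)},
\]
for all mixing matrices and parameters. For CPP the right-hand side is multiplied by $n$.
\end{remark}

\section{An Accelerated Method for Paths of Cliques}\label{sec:upper}

For $2\le H\le n$, divide the agents into groups $\calV_1,\dots,\calV_H$ of size $\lfloor n/H\rfloor$ or $\lceil n/H\rceil$. In the \emph{path of cliques} $\calP_{n,H}$, two agents hear each other if their group indices differ by at most one. Its diameter is $H-1$.

All communication will use one procedure, \textsc{Batch}$(J)$. Every agent $i$ fixes a vector $\vv_i$. For $J$ steps, it broadcasts a fresh compression of $\vv_i$ whenever it is awake. The result $\widehat\vv_i$ is $n/(sJ)$ times the sum of these broadcasts. It is known to the group of $i$ and to the adjacent groups.

\begin{lemma}\label{lem:batch}
\textsc{Batch}$(J)$ satisfies $\E\widehat\vv_i=\vv_i$ and, for every $\mathcal U\subset\calN$,
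\[
\E\Big\|\sum_{i\in\mathcal U}(\widehat\vv_i-\vv_i)\Big\|^2\le\frac1{\theta J}\sum_{i\in\mathcal U}\nm{\vv_i}^2 .
\]
\end{lemma}

\begin{proof}
The steps are independent, so we may take $J=1$. Unbiasedness is immediate. Put $q=s/n$. The wake-up indicators have covariance matrix
\[
q\,\frac{n-s}{n-1}\Big(\bm I-\frac{\one\one^\top}{n}\Big)\preceq q\bm I .
\]
Condition on the set of awake agents. The variance of the conditional mean of $\sum_{\mathcal U}\widehat\vv_i$ is at most $q^{-1}\sum_{\mathcal U}\nm{\vv_i}^2$. The expected conditional variance is at most $\omega q^{-1}\sum_{\mathcal U}\nm{\vv_i}^2$. Their sum is the stated bound.
\end{proof}

Set
\begin{equation}\label{eq:param}
\tau=\frac1{4\sqrt\kappa},\qquad\sigma=\frac1{4\sqrt{\kb}},\qquad
J_1=\Big\lceil\frac{128\sigma}{\theta}\Big\rceil,\qquad J_2=\Big\lceil\frac{16H}{n\theta}\Big\rceil .
\end{equation}
Then $\tau\le\sigma\le1/4$. The network will imitate the recursion
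\begin{equation}\label{eq:virtual}
\left\{
\begin{aligned}
\xx^t&=\tau\zz^t+\sigma\ww^t+(1-\tau-\sigma)\yy^t,\\
\zz^{t+1}&=\frac{1}{1+2\tau}\Big(\zz^t+2\tau\xx^t-\frac{\vg^t}{4L\tau}\Big),\\
\yy^{t+1}&=\xx^t+\tau(\zz^{t+1}-\zz^t),\\
\ww^{t+1}&=\yy^t\ \text{with probability }\sigma/8,\ \text{and }\ww^t\text{ otherwise},
\end{aligned}\right.
\end{equation}
started at zero. Here $\vg^t=\sum_\ell\vg_\ell^t$ is a gradient estimate, and group $\ell$ computes $\vg_\ell^t$. Recursion \eqref{eq:virtual} is a variant of loopless Katyusha \cite{katyusha,loopless}. We combine it with the shifts of DIANA \cite{diana}, as is done in ADIANA \cite{adiana,he}. The new difficulty is that no agent knows $\vg^t$ or the iterates. They must be relayed through $H$ compressed hops, at a cost per iteration that does not grow with $\kappa$.

To this end we track the state $\vxi^t=(\yy^t,\ww^t,\tau\zz^t,\vg^{t-1}/L)\in\Real^{4p}$, with $\vg_\ell^{-1}=\zero$. In terms of this state, \eqref{eq:virtual} reads
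\begin{equation}\label{eq:state}
\vxi^{t+1}=\bm A_t\vxi^t+\bm B(\vg^t-\vg^{t-1})/L,\qquad \xx^t=\bm X\vxi^t .
\end{equation}
The matrix $\bm A_t$ depends only on the coin in \eqref{eq:virtual}, and $\bm B\vv=\big(\frac{-\vv}{4+8\tau},\zero,\frac{-\vv}{4+8\tau},\vv\big)$. We have
\begin{equation}\label{eq:norms}
\nm{\bm X}\le2,\qquad\nm{\bm B}^2\le2,\qquad\nm{\bm A_t}\le4 .
\end{equation}
The first two bounds are immediate. For the last, the third block of $\bm A_t\vxi$ has norm at most $(1+4\tau^2+\frac14)\nm{\vxi}\le\frac32\nm{\vxi}$. The first block then has norm at most $\frac52\nm{\vxi}$, and each of the other two has norm at most $\nm{\vxi}$.

By linearity $\vxi^t=\sum_\ell\vxi_\ell$, where the share $\vxi_\ell$ follows \eqref{eq:state} with $\vg_\ell$ in place of $\vg$. Group $\ell$ knows its share exactly. It also keeps estimates $\va_\ell$ of $\sum_{j<\ell}\vxi_j$ and $\vb_\ell$ of $\sum_{j>\ell}\vxi_j$, with $\va_1=\vb_H=\zero$. The vectors $\va_{\ell+1}$ and $\vb_{\ell-1}$ will depend only on the coins and on the broadcasts of group $\ell$. Hence group $\ell$ knows the residuals
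\[
\vr_\ell=\va_\ell+\vxi_\ell-\va_{\ell+1}\quad(\ell<H),\qquad
\vr'_\ell=\vb_\ell+\vxi_\ell-\vb_{\ell-1}\quad(\ell>1).
\]
Let $R=\sum_{\ell<H}\nm{\vr_\ell}^2+\sum_{\ell>1}\nm{\vr_\ell'}^2$. Telescoping gives
\begin{equation}\label{eq:telescope}
\nm{\vxi^t-(\va_\ell+\vxi_\ell+\vb_\ell)}^2=\Big\|\sum_{j<\ell}\vr_j+\sum_{j>\ell}\vr'_j\Big\|^2\le HR .
\end{equation}

To \emph{send} $\vr_\ell$, every member of $\calV_\ell$ applies \textsc{Batch}$(J_2)$ to each of the four blocks of $\vr_\ell/|\calV_\ell|$. The results are summed over the group to give $\widehat\vr_\ell$. All groups do this at the same time. Since $|\calV_\ell|\ge n/(2H)$, Lemma~\ref{lem:batch} gives
\begin{equation}\label{eq:send}
\E\widehat\vr_\ell=\vr_\ell,\qquad\E\nm{\widehat\vr_\ell-\vr_\ell}^2\le\tfrac18\nm{\vr_\ell}^2 .
\end{equation}
The residuals $\vr'_\ell$ are sent in the same way. Algorithm~\ref{alg} states the method, which satisfies Definition~\ref{def:method}.

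\begin{algorithm}
\caption{Accelerated compressed relay on $\calP_{n,H}$}\label{alg}
Set all $\vh_i,\ \vxi_\ell,\ \va_\ell,\ \vb_\ell$ and $\vg_\ell^{-1}$ to zero.\;
\For{$t=0,1,2,\dots$}{
Each $i\in\calV_\ell$ sets its output to $\xx_i=\bm X(\va_\ell+\vxi_\ell+\vb_\ell)$ and computes $\uu_i=\nabla f_i(\xx_i)-\vh_i$.\;
Run \textsc{Batch}$(J_1)$ on the vectors $\uu_i$.\;
Group $\ell$ sets $\vg_\ell^t=\frac1n\sum_{i\in\calV_\ell}(\vh_i+\widehat\uu_i)$, and then $\vh_i\leftarrow\vh_i+\sigma\widehat\uu_i$ for $i\in\calV_\ell$.\;
Draw $\bm A_t$ from the shared seed. Set $\vxi_\ell\leftarrow\bm A_t\vxi_\ell+\bm B(\vg_\ell^t-\vg_\ell^{t-1})/L$, $\va_\ell\leftarrow\bm A_t\va_\ell$ and $\vb_\ell\leftarrow\bm A_t\vb_\ell$.\label{line:predict}\;
\For{$4H+14$ \textnormal{repetitions}}{
Send all current residuals. Then set $\va_{\ell+1}\leftarrow\va_{\ell+1}+\widehat\vr_\ell$ for $\ell<H$, and $\vb_{\ell-1}\leftarrow\vb_{\ell-1}+\widehat\vr'_\ell$ for $\ell>1$.\;
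}
}
\end{algorithm}

In line~\ref{line:predict} every group applies the momentum step to its estimates locally. The relay thus has to carry only the changes in the gradient estimates. This is why an accuracy independent of $\kappa$ suffices.

\subsection{Convergence Analysis}

We first bound the error left by the inner loop.

\begin{lemma}\label{lem:relay}
The inner loop multiplies $R$, in conditional expectation, by at most $\delta=2^{-14}/H$.
\end{lemma}

\begin{proof}
One repetition replaces $\vr_\ell$ by $(\vr_\ell-\widehat\vr_\ell)+\widehat\vr_{\ell-1}$, where $\vr_0=\widehat\vr_0=\zero$. By \eqref{eq:send}, the expected squared norm of this vector is at most $\frac14\nm{\vr_\ell}^2+\frac94\nm{\vr_{\ell-1}}^2$. So each repetition at least halves the expectation of $\sum_\ell9^{-\ell}\nm{\vr_\ell}^2$. The same holds for the $\vr'_\ell$ with the order of the groups reversed. Removing the weights gives the factor $9^H2^{-4H-14}\le\delta$.
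\end{proof}

Fix an iteration $t$. We drop the superscript $t$, mark the values at the start of iteration $t+1$ by a superscript $+$, and let $\E_t$ denote expectation given everything before iteration $t$. Put $F=f-f(\xx^*)$ and $f_{[\ell]}=\frac1n\sum_{i\in\calV_\ell}f_i$. Besides $F(\yy)$, $F(\ww)$ and $R$, we track
\[
Z=\frac\mu8\nm{\zz-\xx^*}^2,\qquad
S=\frac1n\sum_i\nm{\vh_i-\nabla f_i(\ww)}^2,\qquad
P=\sum_\ell\nm{\vg_\ell^{t-1}-\nabla f_{[\ell]}(\yy)}^2 .
\]
Two auxiliary quantities are
\[
Q=\frac{\sigma}{8n}\sum_i\nm{\uu_i}^2,\qquad
\beta(\vv)=\frac1n\sum_i\big(f_i(\vv)-f_i(\xx_i)-\jr{\nabla f_i(\xx_i),\vv-\xx_i}\big)\ge0 .
\]

\begin{lemma}\label{lem:ineq}
Under Assumptions~\ref{as:f} and~\ref{as:c},
\begin{subequations}
\begin{align}
\E_t\big[F(\yy^+)+\beta(\yy^+)+(1+2\tau)Z^+\big]
&\le(1-\tau-\sigma)\big(F(\yy)-\beta(\yy)\big)+\sigma\big(F(\ww)-\beta(\ww)\big)\notag\\
&\qquad+Z+Q/(4L)+12LHR,\label{eq:a}\\
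\E_tS^+&\le(1-\sigma)S+2\sigma L\beta(\ww)+\tfrac12\sigma L\beta(\yy)-2Q,\label{eq:b}\\
\E_tP^+&\le2Q+4L\,\E_t\beta(\yy^+),\label{eq:c}\\
\E_tR^+&\le\delta\big[32R+\big(16P+32Q+64L\beta(\yy)\big)/L^2\big].\label{eq:d}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
See the Supplementary Material.
\end{proof}

\begin{theorem}\label{thm:path}
Under Assumptions~\ref{as:f} and~\ref{as:c}, the outputs of Algorithm~\ref{alg} in iteration $t$ satisfy
\begin{equation}\label{eq:rate}
\E\nm{\xx_i-\xx^*}^2\le136\,\kappa^2\Big(1-\frac1{96\sqrt\kappa}\Big)^t .
\end{equation}
For all $2\le H\le n$, $s$ and $\omega$, the optimal cost per digit of linear-span methods is
\begin{equation}\label{eq:path}
T_{s,\omega}(\calP_{n,H})=\Theta\big(n+\sqrt{n\kappa}+H^2\sqrt\kappa+n\theta H\sqrt\kappa\big),
\end{equation}
and Algorithm~\ref{alg} attains this order.
\end{theorem}

\begin{proof}
Let $c=8+4\tau/\sigma\le12$ and
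\[
V=F(\yy)+cF(\ww)+(1+2\tau)Z+\frac S{2L}+\frac P{4L}+48LHR .
\]
Add \eqref{eq:a}--\eqref{eq:d} with weights $1$, $1/(2L)$, $1/(4L)$ and $48LH$. Then add $c$ times the identity $\E_tF(\ww^+)=(1-\sigma/8)F(\ww)+(\sigma/8)F(\yy)$. The terms $\E_t\beta(\yy^+)$ and $\beta(\ww)$ cancel. The coefficients of $\beta(\yy)$ and $Q/L$ are, respectively,
\[
-(1-\tau-\sigma)+\tfrac\sigma4+\tfrac3{16}<0,\qquad \tfrac14-1+\tfrac12+\tfrac3{32}<0 .
\]
What remains is
\[
\E_tV^+\le\Big(1-\frac\tau2\Big)F(\yy)+\Big(c-\frac\tau2\Big)F(\ww)+Z+(1-\sigma)\frac S{2L}+\frac{3P}{64L}+13LHR\le\Big(1-\frac\tau{24}\Big)V .
\]
Initially $F(\zero)\le L^2/(2\mu)$, $Z\le L^2/(8\mu)$, $S\le L^2$, $P\le L^2$ and $R=0$, so $V\le8L^2/\mu$. In every iteration, each of $\yy,\ww,\zz$ is within squared distance $8V/\mu$ of $\xx^*$, and hence so is $\xx$. By \eqref{eq:norms} and \eqref{eq:telescope}, $\nm{\xx_i-\xx}^2\le4HR$. Thus $\nm{\xx_i-\xx^*}^2\le17V/\mu$, which proves \eqref{eq:rate}.

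An iteration takes $J_1+8(4H+14)J_2$ steps. By \eqref{eq:param}, its cost is $O(n/\sqrt{\kb}+H^2+n\theta H)$. Multiplying by $96\sqrt\kappa$ and using $n\sqrt{\kappa/\kb}=\max\{n,\sqrt{n\kappa}\}$ gives the upper bound in \eqref{eq:path}.

The first three terms of the lower bound come from Theorem~\ref{thm:lower}. For the fourth, apply Lemma~\ref{lem:layer} to the layers $\calN_\ell=\calV_{\ell+1}$ with $a=\lceil H/4\rceil-1$ and $b=H-\lceil H/4\rceil$. Then $m\ge n/8$ and $b-a\ge(H-1)/2\ge H/4$, so \eqref{eq:layer} is $\Omega(n\theta H\sqrt\kappa)$.
\end{proof}

\begin{remark}
For $s=1$ we have $n\theta\le1$, and the last term of \eqref{eq:path} can be dropped. So under the communication pattern of B-CPP, Theorem~\ref{thm:lower} is tight for every $n$, $D$, $\kappa$ and $\omega$. For $H=2$ the graph is complete, and \eqref{eq:path} gives the saving $\Theta(\min\{1/\theta,\sqrt{\kb}\})$. This agrees with the result of \cite{he} for a server.
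\end{remark}

\section{The Largest Possible Saving}\label{sec:saving}

To bound the saving on an arbitrary graph, we need uncompressed synchronous methods that are cheap on that graph. The next lemma provides three. The third uses a path count of the kind familiar from first-passage percolation and from \cite{angel}.

\begin{lemma}\label{lem:baseline}
Let $\calG$ have diameter $D$ and out-degrees at most $\Delta$. For all $s$ and $\omega$:
\begin{enumerate}
\item[(i)] $T_{n,0}(\calG)\le2nD\sqrt\kappa$;
\item[(ii)] $T_{n,0}(\calG)\le T_{s,\omega}(\calG)/\theta$;
\item[(iii)] $T_{n,0}(\calG)\le\max\{n,\ 2e^2(\Delta+1)T_{s,\omega}(\calG)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We call the steps of a synchronous method \emph{rounds}. Each round costs $n$.

(i) As in \cite{scaman}, a root runs Nesterov's method. After $t$ iterations this method has $f(\xx^t)-f(\xx^*)\le L\nm{\xx^*}^2(1-\kappa^{-1/2})^t$ \cite{nesterov}. The iterate and the query point reach all agents along a shortest-path tree in $D$ rounds. The gradients are summed along a shortest-path tree into the root in $D$ more rounds.

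(ii) A synchronous method can run any $(s,\omega)$-method at one step per round. It draws the wake-up sets from the shared seed and uses the identity as compressor.

(iii) Take an $(s,\omega)$-method with the erasure compressor. We simulate it, drawing all wake-ups and erasures from an independent part of the shared seed. Call $(i,k)$ \emph{effective} if $i$ is awake in step $k$ and at least one of its two vectors is not erased. This has probability at most $2\theta$, and different steps are independent. All other broadcasts are zero and can be read off the seed.

A \emph{chain} is a sequence of effective pairs $(i_1,k_1),\dots,(i_r,k_r)$ with $k_1<\dots<k_r$, in which $i_j=i_{j+1}$ or $i_j\to i_{j+1}$ for each $j$. The \emph{depth} of an effective pair is the largest length of a chain ending in it. The simulation sends the broadcast of a pair of depth $r$ in round $r$. Every earlier effective broadcast that its sender made or heard has smaller depth. So the sender can compute its vectors in time, and no agent broadcasts twice in a round.

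Put $\lambda=2e^2\theta(\Delta+1)$ and $K=\lfloor r/\lambda\rfloor$. The expected number of chains of length $r$ within the first $K$ steps is at most
\[
n(\Delta+1)^{r-1}\binom Kr(2\theta)^r\le n\Big(\frac{2e\theta(\Delta+1)K}{r}\Big)^r\le ne^{-r}.
\]
If there is no such chain, the first $K$ steps are fully simulated after $r$ rounds, and each agent returns its output from step $K$. Otherwise all agents return $\zero$. They can tell the two cases apart from the seed. The mean squared error is at most that of the simulated method at step $K$, plus $n\kappa^2e^{-r}$. It is therefore at most $2\varepsilon$ once $r\ge\max\{\lambda K(\varepsilon),\ln(n\kappa^2/\varepsilon)\}$. This proves (iii).
\end{proof}

\begin{theorem}\label{thm:saving}
Let $n\ge2$, $\kappa\ge2$, $\Delta\ge2$, $1\le s\le n$ and $\omega\ge0$, and put
\[
\Gamma_*=\min\Big\{\Delta,\ \frac{n(1+\omega)}{s},\ n^{1/2}\min\{n,\kappa\}^{1/4}\Big\}.
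\]
For linear-span methods and the cost of Definition~\ref{def:cost}, every strongly connected digraph $\calG$ with $n$ agents and out-degrees at most $\Delta$ satisfies
\[
\Gamma_{s,\omega}(\calG)\le2760\,\Gamma_* .
\]
Conversely, some path of cliques with $n$ agents and out-degrees at most $\Delta$ has $\Gamma_{s,\omega}\ge c_0\Gamma_*$, where $c_0>0$ is an absolute constant.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:baseline}(i), Theorem~\ref{thm:lower} and the inequality of arithmetic and geometric means give
\[
\Gamma_{s,\omega}(\calG)\le2760\,\frac{2nD}{n/\sqrt{\kb}+D^2}\le2760\,n^{1/2}\kb^{1/4}.
\]
Part (ii) gives $\Gamma_{s,\omega}(\calG)\le1/\theta$. Part (iii) and $T_{s,\omega}(\calG)\ge n/40$ give $\Gamma_{s,\omega}(\calG)\le\max\{40,2e^2(\Delta+1)\}\le23\Delta$. This proves the upper bound.

For the converse, note that $1\le\Gamma_*\le n^{3/4}<n$. Let $v=\max\{1,\lfloor\Gamma_*/3\rfloor\}$ and $H=\lceil n/v\rceil$. Then $\Gamma_*/6\le v\le\Gamma_*$, so $2\le H\le n$ and
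\[
n/\Gamma_*\le H\le12n/\Gamma_* .
\]
The groups of $\calP_{n,H}$ have at most $v$ members, so its out-degrees are at most $3v-1\le\Delta$. The definition of $\Gamma_*$ gives
\[
n\theta\le n/\Gamma_*\le H,\qquad n/\sqrt{\kb}\le n^2/\Gamma_*^2\le H^2 .
\]
Hence \eqref{eq:path} yields $T_{s,\omega}(\calP_{n,H})=O(H^2\sqrt\kappa)$. Applied with $\theta=1$, it yields $T_{n,0}(\calP_{n,H})=\Omega(nH\sqrt\kappa)$. The ratio is $\Omega(n/H)=\Omega(\Gamma_*)$.
\end{proof}

\begin{remark}
Let $\kappa\ge n$ and leave the degrees unrestricted. Random broadcast alone ($s=1$, $\omega=0$) then saves up to $\Theta(n^{3/4})$. So does compression alone ($s=n$, $1+\omega\ge n^{3/4}$), and so does their combination. In all three cases the maximum is reached on about $n^{1/4}$ cliques of about $n^{3/4}$ agents.
\end{remark}

\begin{remark}
The bound $O(\Delta)$ compares optimal methods under a worst-case compressor. It does not rule out larger gains over a particular baseline such as Push-Pull, or with a particular quantizer and data set.
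\end{remark}

\section{Conclusions}\label{sec:conclusions}

We determined, up to absolute constants, the largest factor by which the communication patterns of CPP and B-CPP can lower the worst-case cost per digit of linear-span methods on a directed network. The factor is $O(n^{3/4})$ and at most proportional to the largest out-degree. Paths of cliques attain the maximum in every parameter regime.

Three questions remain open. Our matching method uses a common step counter, and we do not know whether it is needed. The wake-ups in our model are uniform and outside the method's control, so tuned probabilities and deliberate schedules are not covered. Finally, the lower bounds have been proved only for linear-span methods.

\section*{Supplementary Material}
\subsection*{Proof of Lemma~\ref{lem:ineq}}

We treat the gradients at the points $\xx_i$ as an inexact oracle at $\xx$, following \cite{devolder,rogozin}. Put $\eta^2=\max_i\nm{\xx_i-\xx}^2$. By \eqref{eq:norms} and \eqref{eq:telescope}, $\eta^2\le4HR$. Smoothness and strong convexity give, for every $\vv$,
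\begin{gather}
\frac\mu4\nm{\vv-\xx}^2-\frac\mu2\eta^2\le\beta(\vv)\le L\nm{\vv-\xx}^2+L\eta^2,\label{eq:oracle}\\
\frac1n\sum_i\nm{\nabla f_i(\vv)-\nabla f_i(\xx_i)}^2\le2L\beta(\vv).\label{eq:coco}
\end{gather}
The function $\varphi=f-\beta$ is affine, with gradient $\bar\vg=\frac1n\sum_i\nabla f_i(\xx_i)=\E_t\vg$.

Let $\nu=1/(\theta J_1)\le1/(128\sigma)$. Since $16\sigma^2n\ge1$, we have $\nu/n\le\sigma/8$. Lemma~\ref{lem:batch}, applied to $\calN$ and to each group, gives
\begin{equation}\label{eq:var}
\E_t\nm{\vg-\bar\vg}^2\le Q,\qquad\sum_\ell\E_t\nm{\vg_\ell-\E_t\vg_\ell}^2\le Q .
\end{equation}

\emph{Proof of \eqref{eq:a}.} Since $\mu=16L\tau^2$, the point $\zz^+$ minimizes the quadratic
\[
\psi(\vv)=\tau\jr{\vg,\vv}+\frac{\tau\mu}4\nm{\vv-\xx}^2+\frac\mu8\nm{\vv-\zz}^2 .
\]
Therefore $\psi(\xx^*)=\psi(\zz^+)+(1+2\tau)Z^+$. We drop the nonnegative term containing $\nm{\zz^+-\xx}^2$ and use the lower bound in \eqref{eq:oracle} at $\xx^*$:
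\begin{equation}\label{eq:three}
\tau\jr{\vg,\zz^+-\xx^*}+\frac\mu8\nm{\zz^+-\zz}^2+(1+2\tau)Z^+\le Z+\tau\beta(\xx^*)+L\eta^2 .
\end{equation}
Next, $\yy^+=\tau\zz^++\sigma\ww+(1-\tau-\sigma)\yy$ and $2L\nm{\yy^+-\xx}^2=\frac\mu8\nm{\zz^+-\zz}^2$. The upper bound in \eqref{eq:oracle} gives
\begin{align*}
f(\yy^+)+\beta(\yy^+)&=\varphi(\yy^+)+2\beta(\yy^+)\\
&\le\tau\varphi(\zz^+)+\sigma\varphi(\ww)+(1-\tau-\sigma)\varphi(\yy)+\frac\mu8\nm{\zz^+-\zz}^2+2L\eta^2 .
\end{align*}
Substitute $\varphi(\zz^+)=f(\xx^*)-\beta(\xx^*)+\jr{\bar\vg,\zz^+-\xx^*}$ and add \eqref{eq:three}. This yields
\begin{align*}
F(\yy^+)+\beta(\yy^+)+(1+2\tau)Z^+\le{}&(1-\tau-\sigma)\big(F(\yy)-\beta(\yy)\big)+\sigma\big(F(\ww)-\beta(\ww)\big)\\
&+Z+3L\eta^2+\tau\jr{\bar\vg-\vg,\zz^+-\xx^*}.
\end{align*}
By \eqref{eq:virtual} and \eqref{eq:var}, the last term has expectation $\E_t\nm{\vg-\bar\vg}^2/(4L(1+2\tau))\le Q/(4L)$. Together with $\eta^2\le4HR$, this proves \eqref{eq:a}.

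\emph{Proof of \eqref{eq:b}.} Let $\vv\in\{\ww,\yy\}$. Both points are determined before iteration $t$. By Lemma~\ref{lem:batch} with $\mathcal U=\{i\}$,
\begin{align*}
\E_t\nm{\vh_i^+-\nabla f_i(\vv)}^2
&\le\nm{(1-\sigma)\vh_i+\sigma\nabla f_i(\xx_i)-\nabla f_i(\vv)}^2+\sigma^2\nu\nm{\uu_i}^2\\
&=(1-\sigma)\nm{\vh_i-\nabla f_i(\vv)}^2+\sigma\nm{\nabla f_i(\xx_i)-\nabla f_i(\vv)}^2-\sigma(1-\sigma-\sigma\nu)\nm{\uu_i}^2 .
\end{align*}
Here $1-\sigma-\sigma\nu\ge1/2$. Average over $i$ and use \eqref{eq:coco}. For $\vv=\ww$ the result is at most
\[
(1-\sigma)S+2\sigma L\beta(\ww)-4Q .
\]
For $\vv=\yy$ we also use $\nm{\vh_i-\nabla f_i(\yy)}^2\le2\nm{\uu_i}^2+2\nm{\nabla f_i(\xx_i)-\nabla f_i(\yy)}^2$, and the result is at most
\[
16Q/\sigma+4L\beta(\yy)-4Q .
\]
The coin that selects $\ww^+$ is independent of the $\vh_i^+$. Weighting the two bounds by $1-\sigma/8$ and $\sigma/8$ gives \eqref{eq:b}.

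\emph{Proof of \eqref{eq:c}.} The Cauchy--Schwarz inequality within each group and \eqref{eq:coco} give $\sum_\ell\nm{\E_t\vg_\ell-\nabla f_{[\ell]}(\vv)}^2\le2L\beta(\vv)$ for every $\vv$. With \eqref{eq:var}, it follows for both $\vv=\yy$ and $\vv=\yy^+$ that
\begin{equation}\label{eq:group}
\E_t\sum_\ell\nm{\vg_\ell-\nabla f_{[\ell]}(\vv)}^2\le2Q+4L\,\E_t\beta(\vv).
\end{equation}
The case $\vv=\yy^+$ is \eqref{eq:c}.

\emph{Proof of \eqref{eq:d}.} Let $\bm d_\ell=\vg_\ell^t-\vg_\ell^{t-1}$. The case $\vv=\yy$ of \eqref{eq:group} and the definition of $P$ give
\[
\E_t\sum_\ell\nm{\bm d_\ell}^2\le2P+4Q+8L\beta(\yy).
\]
Line~\ref{line:predict} replaces $\vr_\ell$ by $\bm A_t\vr_\ell+\bm B\bm d_\ell/L$, and $\vr'_\ell$ by $\bm A_t\vr'_\ell+\bm B\bm d_\ell/L$. By \eqref{eq:norms}, the sum of the squared residuals after that line is at most $32R+8\sum_\ell\nm{\bm d_\ell}^2/L^2$. Lemma~\ref{lem:relay} now gives \eqref{eq:d}. \qed

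\end{document}
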